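\documentclass[12pt,onecolumn,journal,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\vq}{\mathbf q}
\newcommand{\vQ}{\mathbf Q}
\newcommand{\vh}{\mathbf h}
\newcommand{\vo}{\boldsymbol\omega}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\AvD}{\bar D}
\newcommand{\Nset}{\mathcal N}

\begin{document}

\title{Asymptotic Optimality of Hexagonal Common-Height Quantizers for Uniform Planar Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study planar quantizers in which every reproduction point $\vq$ carries its own adjustable parameter $h>0$ and
represents a sample $\vo$ with distortion $(\Norm{\vo-\vq}^2+h^2)^\gamma/h^\kappa$, where $\gamma\ge1$ and
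$0<\kappa<2\gamma$. This is the power needed to reach an unmanned aerial vehicle (UAV) with a directional antenna at
height $h$. Guo, Walk, and Jafarkhani found the optimal quantizer for a uniform source on an interval, and conjectured
that in the plane a hexagonal lattice with one common height is asymptotically optimal. We prove this conjecture. For
a uniform source on a convex polygon with at most six sides or on a flat torus, and for every number $N$ of points, no
choice of positions and heights has less average distortion than a regular hexagonal cell of the average area at its
best height. This remains true if the heights are restricted to a closed interval. On polygons the bound is attained
up to a factor $1+O(N^{-1/2})$. On tori with a hexagonal tiling by $N$ cells it is attained exactly, and only by such
tilings with a common height. For unrestricted heights and any density with bounded support, we also obtain the exact
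high-resolution distortion and the limiting distribution of the optimal positions and heights.
\end{abstract}

\section{Introduction}

A quantizer with a parameterized distortion measure consists of $N$ reproduction points, a partition of the source
region $\Omega$, and one parameter for each point, which determines how that point measures distortion. All three are
optimized together. Guo, Walk, and Jafarkhani \cite{GWJ19} introduced such quantizers to model UAVs that serve ground
terminals, the parameter being the flight height. Their main theorem treats a uniform source on an interval. It states
that the unique optimum has equally spaced points at a common height.

For the plane, the simulations in \cite{GWJ19} pointed to a hexagonal lattice with a common height. In the sequel
\cite{GWJ20}, the same authors allowed general cosine-power antennas and a minimum flight height. They determined the
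asymptotic optimum \emph{under the restriction} that all heights are equal \cite[Thm.~1]{GWJ20}, and conjectured at
the end of their Section~III that this restriction loses nothing. To our knowledge the conjecture has remained open.
Related high-resolution results for UAV deployments, such as \cite{KSS18}, also prescribe a common height.

With a common height the cells are convex, and the problem is solved by the theorem of L.~Fejes T\'oth on sums of
moments \cite{FT72,Gru99}. Bourne, Peletier, and Theil \cite{BPT14} and Bourne and Cristoferi \cite{BC21} extended
that theorem to certain energies that depend on the cell sizes. Their cells are power cells, which are still convex
polygons. With different heights, the cells form a M\"obius diagram \cite{BWY07}. They are bounded by circular arcs
and may be non-convex or disconnected, so these results do not apply. The argument of \cite{GWJ19} rearranges each
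cell into an interval. Its planar analogue gives a bound in terms of discs, which do not tile.

In this work we prove the conjecture for all $\gamma\ge1$ and $0<\kappa<2\gamma$, which includes the whole parameter
range of \cite{GWJ19,GWJ20}. Theorem~\ref{thm:uniform} gives a lower bound for every $N$ on convex polygons with at
most six sides and on flat tori, with an explicit penalty for each height that differs from the optimal one. It also
gives the equality cases and, for unrestricted heights on a polygon, the structure of nearly optimal quantizers.
Theorem~\ref{thm:general} treats arbitrary densities with bounded support, again for unrestricted heights.

The proof does not use the M\"obius cells. The samples that can be served below a given distortion level form a union
of discs with different radii, and we bound its area with a separate power diagram \cite{Aur87} at each level. A
single level may well favor a height other than the optimal one. We show that the gain at such levels is outweighed by
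the loss at the others, by reducing all exponents and heights to one inequality in one real variable.

Several ingredients are classical. The comparison of a polygon with a regular one, the count of sides, and the
linearization in the number of sides come from the proofs of the moment theorem \cite{FT72,Gru99,BPT14}. Bounds for
discs of different radii go back at least to Fejes T\'oth and Moln\'ar \cite{FTM58} and Blind \cite{Bli69}. The passage
to non-uniform densities follows the usual proof of Zador's theorem \cite{Zad82,GL00}. We prove all the forms that we
need, and no step relies on a computer.

\paragraph*{Notation} We write $[N]=\{1,\dots,N\}$, $\R_+=(0,\infty)$, and $x_+=\max\{x,0\}$. The Euclidean norm is
$\Norm{\cdot}$ and the area of a set $S$ is $|S|$. The closed disc about the origin with \emph{squared} radius $y$ is
$B_y$, which is empty for $y<0$. The regular hexagon of area $v$ centered at the origin is $H_v$.

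\section{System model}

We use the model of \cite{GWJ19,GWJ20}. A UAV has ground position $\vq\in\R^2$ and height $h>0$. The path-loss
exponent is $\alpha>0$, and the antenna gain at angle $\theta$ from the vertical is proportional to
$\cos^\kappa\theta$, with $\kappa>0$. Up to a constant factor, a terminal at $\vo$ then needs the transmit power
\begin{equation}\label{eq:D}
  D(\vo,\vq,h)=\frac{(\Norm{\vo-\vq}^2+h^2)^\gamma}{h^\kappa},\qquad \gamma=\frac{\alpha+\kappa}{2}.
\end{equation}
\emph{Throughout, we assume $\gamma\ge1$.} The model of \cite{GWJ19} is the case $\kappa=1$, $\alpha\ge1$, and that of
\cite{GWJ20} is the case $\kappa\ge1$, $\alpha\ge1$. We abbreviate $\beta=\alpha/2$. Scaling all lengths by $c$
multiplies $D$ by $c^\alpha$, and $D(\vo,\vq,h)\ge\Norm{\vo-\vq}^\alpha$ for every $h$.

The heights are taken from a nonempty interval $I$ that is closed in $\R_+$. The main cases are $I=\R_+$ and
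$I=[h_{\min},\infty)$. Each terminal uses the UAV that needs the least power. For a source density $\lambda$ on
$\Omega$, positions $\vQ=(\vq_1,\dots,\vq_N)$, and heights $\vh\in I^N$, the average distortion and its optimal value
are
\begin{equation}
  \AvD(\vQ,\vh)=\int_\Omega\min_{n\in[N]}D(\vo,\vq_n,h_n)\,\lambda(\vo)\,d\vo,\qquad
  \AvD_N^*=\inf_{\vQ,\vh}\AvD(\vQ,\vh).
\end{equation}
We allow positions outside $\Omega$. For closed convex $\Omega$ this does not change $\AvD_N^*$, because projecting a
position onto $\Omega$ does not increase its distance to any sample.

We call $\Omega$ \emph{admissible} if it is a convex polygon with at most six sides, or a flat torus $\R^2/\mathcal L$
for a lattice $\mathcal L$. On a torus, $\Norm{\vo-\vq}$ means the torus distance, and a disc means the image of a
planar disc.

\section{Optimizing planar quantizers with parameterized distortion measures}

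\subsection{The optimal height over one hexagon}

The quantizer to be beaten serves a regular hexagon from above its center. Fix an area $v>0$, let $R$ be the
circumradius of $H_v$, and put
\begin{equation}
  E_v(h)=\int_{H_v}D(\vo,\mathbf 0,h)\,d\vo,\qquad
  g=\arg\min_{h>0}E_1(h),\qquad C=E_1(g).
\end{equation}
Let $h_0$ minimize $E_v$ over $I$. Lemma~\ref{lem:hex} shows that $g$ and $h_0$ are well defined. We index the
distortion levels by $y>-h_0^2$ through
\begin{equation}
  t(y)=(y+h_0^2)^\gamma/h_0^\kappa,\qquad f(y)=t'(y),
\end{equation}
and set $f(y)=0$ for $y\le-h_0^2$. Since $\gamma\ge1$, the function $f$ is nondecreasing. Finally, let
\begin{equation}\label{eq:tau}
  m_j=\int_{H_v}\Norm{\vo}^{2j}f(\Norm{\vo}^2)\,d\vo\quad(j=0,1),\qquad \mu=\frac{m_1}{m_0},\qquad
  \tau(h)=\frac{h_0^2}{\mu}\Big(\big(h/h_0\big)^{\alpha/\gamma}-1\Big).
\end{equation}
The increasing function $\tau$ vanishes only at $h_0$ and measures the deviation of a height from $h_0$.

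\begin{lemma}\label{lem:hex}
The function $E_v$ has a unique minimizer $h_0$ on $I$, namely the point of $I$ nearest to $g\sqrt v$. Moreover:
\begin{enumerate}
\item[(i)] $1<R^2/\mu\le12/5$.
\item[(ii)] $(h/h_0)^{\kappa/\gamma}\le e^{\tau(h)}$ for all $h\in I$.
\item[(iii)] If $I=\R_+$, then $E_v(h_0)=Cv^{1+\beta}$, $m_1=\beta E_v(h_0)$, and $\mu=\alpha h_0^2/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $D(\vo,\mathbf 0,e^x)=(\Norm{\vo}^2e^{-\kappa x/\gamma}+e^{\alpha x/\gamma})^\gamma$ is strictly convex
in $x$. Hence $E_v(e^x)$ is strictly convex, and it tends to infinity as $x\to\pm\infty$. Together with
$E_v(h\sqrt v)=v^{1+\beta}E_1(h)$, this proves the first assertion and the first identity in (iii).

The mean of $\Norm{\vo}^2$ over $H_v$ is $5R^2/12$. Since $f$ is nondecreasing, Chebyshev's integral inequality gives
$\mu\ge5R^2/12$. Clearly $\mu<R^2$, so (i) holds.

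From $t(y)=(y+h_0^2)f(y)/\gamma$ we obtain
\[
  E_v(h_0)=\frac{m_1+h_0^2m_0}{\gamma},\qquad
  h_0E_v'(h_0)=2h_0^2m_0-\kappa E_v(h_0)=\frac{m_0}{\gamma}(\alpha h_0^2-\kappa\mu).
\]
For $I=\R_+$ the derivative vanishes, which gives the rest of (iii). In general, the minimality of $h_0$ gives
$(\alpha h_0^2-\kappa\mu)\ln(h/h_0)\ge0$ for $h\in I$. Therefore
\[
  \tau(h)\ge\frac{\alpha h_0^2}{\gamma\mu}\ln\frac h{h_0}\ge\frac\kappa\gamma\ln\frac h{h_0},
\]
which is (ii).
\end{proof}

\subsection{Distortion levels as unions of discs}

Solving \eqref{eq:D} for the distance shows that
\begin{equation}\label{eq:level}
  D(\vo,\vq,h)\le t(y)\quad\Longleftrightarrow\quad
  \Norm{\vo-\vq}^2\le(h/h_0)^{\kappa/\gamma}\big(y-\mu\tau(h)\big).
\end{equation}
We therefore need to know how much area discs of different radii can cover. We begin with one disc and one polygon.
For $0\le p<1$, let
\begin{equation}
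  \psi(p)=\pi-6\arctan(p/\sqrt3).
\end{equation}

\begin{lemma}\label{lem:polygon}
Let $0<p<1$. There is a number $\sigma=\sigma(p)$ with $0<\sigma\le\frac25\psi(p)$ such that every disc $B$ of radius
$r\ge0$ and every convex $k$-gon $P$ satisfy
\begin{equation}\label{eq:polygon}
  |B\cap P|-p|P|\le r^2\Big(\psi(p)+\sigma\,\frac{k-6}{k}\Big).
\end{equation}
For $k=6$ and $r>0$, equality requires $P$ to be a regular hexagon concentric with $B$ and with inradius
$r\cos(\arctan(p/\sqrt3))$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:polygon}. \end{proof}

\begin{lemma}\label{lem:discs}
Let $\Omega$ be admissible, $0<p<1$, and $y>0$. The area $U$ of the part of $\Omega$ covered by $M$ discs with
arbitrary centers and squared radii $a_1,\dots,a_M\ge0$ satisfies
\begin{equation}\label{eq:discs}
  U\le p|\Omega|+\psi(p)\sum_{n=1}^M\Big(a_n+\frac{(a_n-y)^2}{5y}\Big).
\end{equation}
\end{lemma}
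\begin{proof} See Appendix~\ref{app:discs}. \end{proof}

The quadratic term pays for the possibility that large discs have cells with many sides while small discs have cells
with few. When we integrate \eqref{eq:discs} over the levels, the contribution of each UAV is bounded by a multiple of
the following function $J$.

\begin{lemma}\label{lem:scalar}
Let $1<Z\le12/5$. Let $\rho=w\phi$ on $(-\infty,Z)$, where $\phi\ge0$ is nondecreasing, $w$ is measurable with
$0\le w\le1$, and $w=1$ on $(-\infty,3Z/4]$. Suppose that $\int_0^Z\rho(z)\,dz=\int_0^Zz\rho(z)\,dz=1$. For
$\tau\in\R$ define
\begin{equation}\label{eq:J}
  J(\tau)=e^\tau\int_{-\infty}^Z(z-\tau)_+\,\rho(z)\,dz
  +\frac15\int_{3Z/4}^Z\Big(e^\tau\big(1-\tau/z\big)_+-1\Big)^2z\rho(z)\,dz .
\end{equation}
Then $J(\tau)\le1-\frac1{60}\min\{\tau^2,1\}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:scalar}. \end{proof}

These lemmas combine into the inequality from which both theorems follow. The area $v$ in it is arbitrary, and the
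distortion is truncated at its value in a corner of $H_v$.

\begin{lemma}\label{lem:main}
Let $\Omega$ be admissible with area $A$, let $v>0$, and put $T=t(R^2)$. Any $M\ge0$ UAVs with heights in $I$ satisfy
\begin{equation}\label{eq:main}
  \int_\Omega\min\Big\{T,\min_{n\in[M]}D(\vo,\vq_n,h_n)\Big\}d\vo
  \ge\frac Av E_v(h_0)+m_1\Big(\frac Av-M\Big)+\frac{m_1}{60}\sum_{n=1}^M\min\{\tau(h_n)^2,1\}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\subsection{The optimal $N$-level parameter quantizer in two dimensions for uniform density}

\begin{theorem}\label{thm:uniform}
Let $\gamma\ge1$ and $0<\kappa<2\gamma$. Let $\lambda$ be uniform on an admissible region $\Omega$ of area $A$, let
$N\ge1$ and $v=A/N$, and let $h_0$ be the point of $I$ nearest to $g\sqrt v$.
\begin{enumerate}
\item[(a)] Every $N$-level quantizer with heights in $I$ satisfies
\begin{equation}\label{eq:lower}
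  \AvD(\vQ,\vh)\ge\frac{E_v(h_0)}{v}+\frac{m_1}{60A}\sum_{n=1}^N\min\{\tau(h_n)^2,1\}.
\end{equation}
We have $\AvD(\vQ,\vh)=E_v(h_0)/v$ if and only if all heights equal $h_0$ and the positions are the centers of a
tiling of $\Omega$ by $N$ regular hexagons of area $v$.

\item[(b)] Let $\Omega$ be a polygon with perimeter $L$, and let $N$ be so large that
$\eta_N=1+2L/\sqrt{AN}+4\pi/N\le2$. Then a hexagonal lattice with the common height $h_0$ has average distortion at
most $\eta_N^{1+\gamma}E_v(h_0)/v$. In particular, for $I=\R_+$,
\begin{equation}
  \AvD_N^*=C\,(A/N)^{\alpha/2}\big(1+O(N^{-1/2})\big).
\end{equation}

\item[(c)] Let $\Omega$ be a fixed polygon and $I=\R_+$. Consider $N$-level quantizers with average distortions
$(1+\epsilon_N)C(A/N)^{\alpha/2}$, where $\epsilon_N\to0$, and fix $\epsilon>0$. Then $|h_n/h_0-1|\le\epsilon$ for all
but $O(N\epsilon_N)$ indices $n$. For all but $o(N)$ indices, the Euclidean Voronoi cell of $\vq_n$ in $\Omega$ is a
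hexagon within Hausdorff distance $\epsilon\sqrt v$ of a regular hexagon of area $v$ centered at $\vq_n$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:uniform}. \end{proof}

\begin{remark}
If $\mathcal L$ is a sublattice of index $N$ of a hexagonal lattice, then part (a) identifies all optimal $N$-level
quantizers on $\R^2/\mathcal L$. This is the planar counterpart of \cite[Thm.~1]{GWJ19}. On a polygon we do not claim
that the optimal heights are exactly equal for finite $N$. By (b) and (c), for $I=\R_+$, at most $O(\sqrt N)$ of them
differ from $h_0$ by more than a fixed fraction.
\end{remark}

\begin{example}
Let $\alpha=\kappa=1$ and $I=\R_+$. Then $E_1(h)=h+5/(18\sqrt3\,h)$, so $g=(5/(18\sqrt3))^{1/2}\approx0.400$ and
$C=2g$. Every deployment of $N$ UAVs over a uniformly populated rectangle of area $A$ satisfies
\[
  \AvD(\vQ,\vh)\ge2g\sqrt{\frac AN}\,
  \bigg(1+\frac1{120N}\sum_{n=1}^N\min\Big\{\Big(\frac{h_n}{g\sqrt{A/N}}-1\Big)^2,1\Big\}\bigg).
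\]
\end{example}

\section{High-resolution quantizers for non-uniform densities}

For a non-uniform density, the simulations in \cite{GWJ19} found that individual heights perform better than a common
one. Applying Lemma~\ref{lem:main} on small squares determines how the heights should vary.

\begin{theorem}\label{thm:general}
Let $\gamma\ge1$, $0<\kappa<2\gamma$, and $I=\R_+$. Let $\lambda$ be a probability density on $\R^2$ with bounded
support, and put
\[
  s=\frac2{2+\alpha},\qquad \Lambda=\Big(\int\lambda^s\,d\vo\Big)^{1/s},\qquad \ell=(\lambda/\Lambda)^s .
\]
Then
\begin{equation}\label{eq:zador}
  \lim_{N\to\infty}N^{\alpha/2}\AvD_N^*=C\Lambda .
\end{equation}
For every sequence of $N$-level quantizers with $N^{\alpha/2}\AvD(\vQ,\vh)\to C\Lambda$, the empirical distribution of
the pairs $(\vq_n,\sqrt N h_n)$ converges weakly to the distribution of $\big(X,\,g/\sqrt{\ell(X)}\big)$, where $X$
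has density $\ell$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:general}. \end{proof}

\begin{remark}
In this sense the optimal point density is proportional to $\lambda^{2/(2+\alpha)}$, and the optimal height is
proportional to $\lambda^{-1/(2+\alpha)}$. A weak limit of point masses is a point mass. Hence quantizers with a
common height cannot attain \eqref{eq:zador} unless $\lambda$ is almost everywhere constant on $\{\lambda>0\}$.
\end{remark}

\section{Conclusion}

For a uniform source on a convex polygon with at most six sides, individual flight heights give asymptotically no
advantage over a hexagonal lattice with a common height. On a torus with a hexagonal tiling by $N$ cells they give no
advantage at all. For any density with bounded support, the same hexagonal constant governs the high-resolution
distortion when the heights are unrestricted. The assumption $\gamma\ge1$ enters through the monotonicity of $f$, and
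the planar setting through the average number of sides of a cell. We have not treated $\gamma<1$ or sources in three
or more dimensions.

\appendices

\section{Proof of Lemma~\ref{lem:polygon}}\label{app:polygon}

Let $\Phi(\theta)=\arctan(p\tan\theta)$ on $[0,\pi/2)$. Its derivative is
\begin{equation}\label{eq:Phi}
  \Phi'(\theta)=\frac{p}{1-(1-p^2)\sin^2\theta}=p\sum_{j\ge0}(1-p^2)^j\sin^{2j}\theta ,
\end{equation}
so $\Phi$ is strictly convex.

\emph{Step 1: Comparison with a regular polygon.} We show that
\begin{equation}\label{eq:regular}
  |B\cap P|-p|P|\le r^2\big(\pi-k\Phi(\pi/k)\big).
\end{equation}
Replacing the center of $B$ by its nearest point in $P$ can only enlarge $B\cap P$. By continuity, we may then assume
that the center is interior to $P$. Take it as the origin and join it to the vertices.

Consider one of the resulting triangles $\Delta$, with angle $2\theta<\pi$ at the origin. Use the bisector of this
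angle as the first axis. The opposite side is then $\{(d+cx,x):-x_-\le x\le x_+\}$ with $d,x_\pm>0$, and
$\cot\theta=d/x_\pm\pm c$. Let $\Delta'\subset\Delta$ be the triangle spanned by the origin and the part
$-px_-\le x\le px_+$ of this side. Then $|\Delta'|=p|\Delta|$. The axis divides the angle of $\Delta'$ at the origin
into angles $\varphi_\pm\in(0,\theta)$ with
\begin{equation}\label{eq:cot}
  \cot\varphi_\pm=\frac{\cot\theta\mp c}{p}\pm c .
\end{equation}
The mean of these two cotangents is $\cot\Phi(\theta)$. Since $\cot$ is decreasing and strictly convex on
$(0,\pi/2)$, we get $\varphi_++\varphi_-\ge2\Phi(\theta)$. The set $B\cap\Delta$ is contained in the union of
$\Delta'$ and two sectors of $B$ with angles $\theta-\varphi_\pm$. Thus
\[
  |B\cap\Delta|-p|\Delta|\le\frac{r^2}2(2\theta-\varphi_+-\varphi_-)\le r^2\big(\theta-\Phi(\theta)\big).
\]
The $k$ half-angles $\theta$ add up to $\pi$, so Jensen's inequality gives \eqref{eq:regular}.

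\emph{Step 2: Dependence on $k$.} Put $S(\theta)=\Phi(\theta)/\theta$. We claim that
\begin{equation}\label{eq:tangent}
  S(\pi/k)\ge S(\pi/6)+S'(\pi/6)\,(\pi/k-\pi/6)\qquad(k=3,4,\dots).
\end{equation}
By \eqref{eq:Phi}, it suffices to check this for each $S_j(\theta)=\int_0^1\sin^{2j}(x\theta)\,dx$, since the series
and its derivative converge uniformly. The function $S_0$ is constant. For $j\ge1$, the function $\sin^{2j}$ is convex
where $\tan^2\theta\le2j-1$. Hence $S_j$ is convex on $[0,\pi/3]$ for $j\ge2$, and $S_1$ is convex on $[0,\pi/4]$.
Only the case $j=1$, $k=3$ remains. There the left side is $\frac12-\frac{3\sqrt3}{8\pi}>\frac14$, and the right side
is $(\theta S_1)'(\pi/6)=\sin^2(\pi/6)=\frac14$.

Inequalities \eqref{eq:regular} and \eqref{eq:tangent} give \eqref{eq:polygon} with
\begin{equation}\label{eq:sigma}
  \sigma=\frac{\pi^2}6S'(\pi/6)=\pi\Phi'(\pi/6)-6\Phi(\pi/6)=\psi(p)-\frac{\pi(1-p)(3-p)}{3+p^2}.
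\end{equation}
Strict convexity of $\Phi$ and $\Phi(0)=0$ give $\sigma>0$. Furthermore,
\[
  \psi(p)=6\arctan\frac{\sqrt3(1-p)}{3+p}\le\frac{6\sqrt3(1-p)}{3+p},\qquad \frac{3-p}{3+p^2}\ge\frac2{3+p}.
\]
Therefore $\psi(p)-\sigma\ge\frac{\pi}{3\sqrt3}\psi(p)\ge\frac35\psi(p)$.

\emph{Step 3: Equality for $k=6$.} If the center of $B$ is not interior to $P$, then $B\cap P$ lies in a half-disc.
The left side of \eqref{eq:polygon} is then at most $(1-p)\pi r^2/2$, which is less than $r^2\psi(p)$ by
\eqref{eq:sigma} and $\sigma>0$. So the center is interior, and all inequalities in Step~1 are equalities. This forces
$\theta=\pi/6$ and $\varphi_+=\varphi_-$ in each triangle, and hence $c=0$ by \eqref{eq:cot}. The six triangles are
equilateral, so $P$ is regular and concentric with $B$. Also, $\Delta'$ lies in $B$ and the two sectors lie in
$\Delta$. The outer vertices of $\Delta'$ are therefore on the boundary of $B$, and $d=r\cos\Phi(\pi/6)$.
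\hfill$\square$

\section{Proof of Lemma~\ref{lem:discs}}\label{app:discs}

The case $M=0$ is trivial. Let $K_n$ be the $n$th disc and $\vq_n$ its center. First let $\Omega$ be a polygon. The
power cell $P_n$ is the set of $\vo\in\Omega$ at which $\Norm{\vo-\vq_n}^2-a_n$ is smallest. If several discs
coincide, we give the cell to just one of them. Let $\Nset$ be the set of indices whose cells have positive area.
These cells are convex polygons that tile $\Omega$, and we let $k_n$ be the number of sides of $P_n$.

On a torus, we take the power diagram of the periodic family of lifted discs in the plane. Its cells are bounded, and
we choose one pair $(K_n,P_n)$ for each $n$. In both cases, a point of $P_n$ that lies in any disc lies in $K_n$. Thus
$U=\sum_{n\in\Nset}|K_n\cap P_n|$ and $|\Omega|=\sum_{n\in\Nset}|P_n|$.

We recall why
\begin{equation}\label{eq:euler}
  \sum_{n\in\Nset}(k_n-6)\le0 .
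\end{equation}
Give a corner with interior angle $\vartheta$ the charge $2\pi/3-\vartheta$. A convex $k$-gon has total charge
$\pi(6-k)/3$. Now group the corners of the cells by their location, modulo $\mathcal L$ on a torus. At a location that
is not a corner of $\Omega$, either at least three corners have total angle $2\pi$, or at least two have total angle
$\pi$. The charge there is nonnegative. At a corner of $\Omega$, the charge is at least that of the corner of $\Omega$
itself. The latter charges have a nonnegative sum, because $\Omega$ has at most six sides. This proves
\eqref{eq:euler}, and so
\begin{equation}\label{eq:cells}
  U\le p|\Omega|+\sum_{n\in\Nset}\Big(|K_n\cap P_n|-p|P_n|-\sigma y\,\frac{k_n-6}{6}\Big).
\end{equation}
Write $a_n=xy$ and $k=k_n$. By Lemma~\ref{lem:polygon}, the $n$th summand is at most
\[
  \psi(p)a_n+\sigma y\,\frac{(k-6)(6x-k)}{6k}
  \le\psi(p)a_n+\sigma y\,\frac{9(x-1)^2}{6k}
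  \le\psi(p)\Big(a_n+\frac{y(x-1)^2}5\Big).
\]
The first step uses $(k-6)+(6x-k)=6(x-1)$. The second uses $k\ge3$ and $\sigma\le\frac25\psi(p)$. The terms of
\eqref{eq:discs} with $n\notin\Nset$ are nonnegative, which completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Write $J(\tau)=e^\tau G(\tau)+\frac15W(\tau)$, where $G$ and $W$ are the two integrals in \eqref{eq:J}. Put
$x=e^\tau(1-\tau/z)_+$. In the integral $W$ we always have $3/4\le z\le12/5$.

We first show that
\begin{equation}\label{eq:G}
  G(\tau)\le1-\tau+\tfrac4{15}\tau^2\qquad(\tau\in\R).
\end{equation}
For $\tau\ge Z$ we have $G(\tau)=0$, and the right side is positive. For $\tau<Z$, the two normalizations of $\rho$
give
\[
  G(\tau)=1-\tau+\int_0^\tau(\tau-z)\rho(z)\,dz .
\]
Let $\bar\phi$ be the mean of $\phi$ on $[0,Z)$ with respect to the measure $(Z-z)w(z)\,dz$. Then
\[
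  \phi(0)\le\bar\phi=\frac{Z-1}{\int_0^Z(Z-z)w(z)\,dz}\le\frac{Z-1}{15Z^2/32}\le\frac8{15}.
\]
If $\tau\le0$, then $\rho\le\phi(0)$ on $[\tau,0]$, and \eqref{eq:G} follows. If $0<\tau<Z$, then $(\tau-z)_+/(Z-z)$
is nonincreasing in $z$, while $\phi$ is nondecreasing. Chebyshev's inequality for the same measure gives
\[
  \int_0^\tau(\tau-z)\rho(z)\,dz\le\bar\phi\int_0^\tau(\tau-z)w(z)\,dz\le\tfrac4{15}\tau^2 .
\]
This proves \eqref{eq:G}. We now distinguish three ranges of $\tau$.

\emph{Case 1: $\tau=-u\le0$.} Let $\delta=1-(1+u)e^{-u}\in[0,1)$. From $e^u\ge1+u+u^2/2$ we get
$u^2e^{-u}\le2\delta$. By \eqref{eq:G},
\[
  e^\tau G(\tau)\le1-\delta+\tfrac4{15}u^2e^{-u}\le1-\tfrac7{15}\delta .
\]
Next, $x-1=-\delta+ue^{-u}(1/z-1)$, where $|1/z-1|\le7/12$ and $u^2e^{-2u}\le2\delta e^{-u}\le2\delta(1-\delta)$. The
Cauchy--Schwarz inequality gives
\[
  (x-1)^2\le\delta\Big(\sqrt\delta+\tfrac{7\sqrt2}{12}\sqrt{1-\delta}\Big)^2\le\tfrac{121}{72}\delta .
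\]
Since $\int_0^Zz\rho\,dz=1$, we obtain $W(\tau)\le\frac{121}{72}\delta$, and so $J(\tau)\le1-\frac{47}{360}\delta$.
Finally, $\delta=\int_0^u\xi e^{-\xi}d\xi\ge\min\{u^2,1\}/(2e)$, and $47/(720e)>1/60$.

\emph{Case 2: $0<\tau\le3/2$.} We have
\[
  \frac{e^\tau(1-\tau+\frac4{15}\tau^2)-1}{\tau^2}=\sum_{j\ge2}\frac{(j-1)(4j-15)}{15\,j!}\,\tau^{j-2}.
\]
The coefficients with $j\ge4$ are positive, so this function is convex for $\tau\ge0$. Its value at $0$ is $-7/30$.
Its value at $3/2$ is $\frac49(e^{3/2}/10-1)<-7/30$, since $e^{3/2}<4.5$. Hence
$e^\tau G(\tau)\le1-\frac7{30}\tau^2$.

To bound $W$, note that $x\ge1-\tau/z$. In the other direction, $1-5\tau/12>0$ and
\[
  x\le e^\tau\Big(1-\frac{5\tau}{12}\Big)=\sum_{j\ge0}\Big(1-\frac{5j}{12}\Big)\frac{\tau^j}{j!}
  \le1+\tau\Big(\frac7{12}+\frac\tau{12}-\frac{\tau^2}{24}\Big)\le1+\frac{5\tau}8 .
\]
Therefore $z(x-1)^2\le\tau^2\max\{1/z,\,25z/64\}$.

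If $Z\ge4/3$, then $1\le z\le12/5$ in $W$. The maximum is at most $1$, and $W(\tau)\le\tau^2$. If $Z<4/3$, then
$3/4\le z\le4/3$ in $W$, and the maximum equals $1/z\le25/12-z$. This linear function is positive on $[0,Z]$, so
\[
  W(\tau)\le\tau^2\int_0^Z\Big(\frac{25}{12}-z\Big)\rho(z)\,dz=\frac{13}{12}\tau^2 .
\]
In both cases $J(\tau)\le1-\frac7{30}\tau^2+\frac{13}{60}\tau^2=1-\frac1{60}\tau^2$.

\emph{Case 3: $\tau>3/2$.} The function $G$ is nonincreasing and vanishes for $\tau\ge12/5$. By \eqref{eq:G},
$G(3/2)\le1/10$ and $G(2)\le1/15$. Hence
\[
  e^\tau G(\tau)\le\max\{e^2/10,\ e^{12/5}/15\}<3/4 .
\]
Also $0\le x\le\max_\xi e^\xi(1-5\xi/12)=\frac5{12}e^{7/5}<2$, so $W(\tau)\le1$. Thus $J(\tau)\le19/20$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

We choose $p$ at each level so that Lemma~\ref{lem:discs} is exact for the hexagonal tiling. For $3R^2/4<y<R^2$,
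define $u\in(0,\pi/6)$ by $y\cos^2u=3R^2/4$, and put $p_y=\sqrt3\tan u\in(0,1)$. For $y\le3R^2/4$, put $p_y=0$. Write
$\psi_y=\psi(p_y)$, which equals $\pi-6u$ in the first range and $\pi$ in the second.

In the first range, $H_v\cap B_y$ is the disc with six segments removed. Its area is $y(\pi-6u+6\sin u\cos u)$, and
$v=2\sqrt3\,y\cos^2u$. Hence, in both ranges,
\begin{equation}\label{eq:hexarea}
  |H_v\cap B_y|=p_yv+\psi_y\,y_+ .
\end{equation}
For $0<y<R^2$, the circle of radius $\sqrt y$ meets $H_v$ in a total angle $2\psi_y$. Polar coordinates therefore give
$m_j=\int_0^{R^2}y^j\psi_yf(y)\,dy$.

Let $U(y)$ be the area of $\{\vo\in\Omega:\min_nD(\vo,\vq_n,h_n)\le t(y)\}$, and let $F$ be the left side of
\eqref{eq:main}. Integration over the levels gives
\begin{equation}\label{eq:layers}
  F=\int_{-h_0^2}^{R^2}\big(A-U(y)\big)f(y)\,dy,\qquad
  E_v(h_0)=\int_{-h_0^2}^{R^2}\big(v-|H_v\cap B_y|\big)f(y)\,dy .
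\end{equation}
By \eqref{eq:hexarea}, the second identity becomes
\begin{equation}\label{eq:K}
  \int_{-h_0^2}^{R^2}(1-p_y)f(y)\,dy=\frac{E_v(h_0)+m_1}{v}.
\end{equation}

Put $\tau_n=\tau(h_n)$. By \eqref{eq:level} and Lemma~\ref{lem:hex}(ii), the set measured by $U(y)$ is covered by the
discs with centers $\vq_n$ and squared radii
\[
  a_n(y)=e^{\tau_n}(y-\mu\tau_n)_+ .
\]
For $y\le3R^2/4$ we bound $U(y)$ by the sum of their areas, and for larger $y$ we use Lemma~\ref{lem:discs}. This
yields
\begin{equation}\label{eq:Ubound}
  U(y)\le p_yA+\psi_y\sum_{n=1}^M\Big(a_n(y)+\mathbf 1_{\{y>3R^2/4\}}\frac{(a_n(y)-y)^2}{5y}\Big).
\end{equation}
Now substitute $y=\mu z$ and set
\[
  Z=R^2/\mu,\qquad w(z)=\psi_{\mu z}/\pi,\qquad \phi(z)=\pi\mu f(\mu z)/m_0 .
\]
The hypotheses of Lemma~\ref{lem:scalar} hold by Lemma~\ref{lem:hex}(i), the monotonicity of $f$, and the formula for
$m_j$ above. The integral against $f(y)\,dy$ of the $n$th term in \eqref{eq:Ubound}, including the factor $\psi_y$, is
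exactly $m_0\mu J(\tau_n)=m_1J(\tau_n)$. With \eqref{eq:layers} and \eqref{eq:K} we obtain
\[
  F\ge\frac Av\big(E_v(h_0)+m_1\big)-m_1\sum_{n=1}^MJ(\tau_n).
\]
Lemma~\ref{lem:scalar} completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Inequality \eqref{eq:lower} is Lemma~\ref{lem:main} with $M=N$ and $v=A/N$.

\emph{The deficit of the positions.} For the equality case and for (c), we keep the notation of
Appendix~\ref{app:main}. Let $U_0(y)$ be the area of the part of $\Omega$ covered by the equal discs $\vq_n+B_y$, and
let
\[
  \delta(y)=|H_v\cap B_y|-U_0(y)/N\qquad(y<R^2).
\]
This function vanishes for $y\le0$. It is $\pi$-Lipschitz, being the difference of two nondecreasing $\pi$-Lipschitz
functions. It is nonnegative by \eqref{eq:hexarea}, together with Lemma~\ref{lem:discs} when $y>3R^2/4$. From
\eqref{eq:layers},
\begin{equation}\label{eq:deficit}
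  A\,\AvD(\vQ,\vh)-NE_v(h_0)\ge\int_{-h_0^2}^{R^2}\big(N\delta(y)+U_0(y)-U(y)\big)f(y)\,dy .
\end{equation}
Let $y_*$ be the level with $p_{y_*}=1/2$, and take $\psi$ and $\sigma$ at $p=1/2$. The power cells $P_n$ of the equal
discs $K_n=\vq_n+B_{y_*}$ are the Euclidean Voronoi cells. By \eqref{eq:cells} and \eqref{eq:hexarea},
\begin{equation}\label{eq:slack}
  N\delta(y_*)\ge\sum_{n=1}^Ne_n,\qquad
  e_n=\begin{cases}
    y_*\psi+\sigma y_*\frac{k_n-6}6-|K_n\cap P_n|+\frac12|P_n|,& n\in\Nset,\\
    y_*\psi,& n\notin\Nset .
  \end{cases}
\end{equation}
For $n\in\Nset$, Lemma~\ref{lem:polygon} gives $e_n\ge\sigma y_*(k_n-6)^2/(6k_n)$. Thus all $e_n$ are nonnegative, and
$e_n\ge\sigma y_*/42$ unless $P_n$ is a hexagon. If $e_n=0$, then $P_n$ is a regular hexagon centered at $\vq_n$ with
inradius $\sqrt3R/2$, that is, with area $v$.

\emph{Equality in (a).} Suppose that $\AvD(\vQ,\vh)=E_v(h_0)/v$. By \eqref{eq:lower}, all heights equal $h_0$, so
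$U=U_0$. By \eqref{eq:deficit}, the continuous nonnegative function $\delta$ vanishes. Then \eqref{eq:slack} shows
that all $e_n$ vanish, which gives the required tiling. Conversely, given such a tiling, serving each hexagon from
above its center at height $h_0$ has average distortion $NE_v(h_0)/A=E_v(h_0)/v$.

\emph{Part (b).} Tile the plane with regular hexagons of area $\eta_Nv\le2v$. Their diameter is less than $2\sqrt v$.
By Steiner's formula, those that meet $\Omega$ have total area at most $A+2L\sqrt v+4\pi v=\eta_NA$, so there are at
most $N$ of them. Place a UAV at height $h_0$ above the center of each. The average distortion is at most
$NE_{\eta_Nv}(h_0)/A$. A change of variables gives $E_{\eta v}(h)\le\eta^{1+\gamma}E_v(h)$ for $\eta\ge1$, which
proves the bound. The formula for $I=\R_+$ follows from \eqref{eq:lower} and Lemma~\ref{lem:hex}(iii).

\emph{Part (c).} Rescale so that $A=N$ and $v=1$. Then $h_0=g$, and $R$, $f$, $\tau$, and $y_*$ do not depend on $N$.
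By \eqref{eq:lower} and Lemma~\ref{lem:hex}(iii),
\[
  \sum_{n=1}^N\min\{\tau(h_n)^2,1\}\le\frac{120}{\alpha}N\epsilon_N ,
\]
which proves the assertion about the heights.

The squared radius in \eqref{eq:level} equals $(h/h_0)^{\kappa/\gamma}(y+h_0^2)-h^2$. Since $\kappa/\gamma<2$, its
positive part is bounded uniformly in $h>0$ and $y\in[-h_0^2,R^2]$. It converges to $y_+$, uniformly in these $y$, as
$h\to h_0$. The assertion about the heights therefore implies $\sup_y|U(y)-U_0(y)|=o(N)$. Now \eqref{eq:deficit} gives
$\int_0^{R^2}\delta f\,dy\to0$. Since $f\ge f(0)>0$ on this range and $\delta$ is nonnegative and $\pi$-Lipschitz, we
get $\delta(y_*)\to0$. By \eqref{eq:slack}, $\sum_ne_n=o(N)$.

It remains to show that a hexagon with sufficiently small $e_n$ is close to a regular one. Put $K=B_{y_*}$, and take
any sequence of convex hexagons $P$ with $|K\cap P|-\frac12|P|\to y_*\psi>0$. Eventually $|P|\le2|K|$ and $|K\cap P|$
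is bounded away from zero. The convex set $K\cap P$ then contains a disc of fixed radius. Together with the bound on
$|P|$, this confines $P$ to a fixed bounded set.

Along a subsequence the vertices converge. The limit is a convex polygon $P_\infty$ with at most six sides and
$|K\cap P_\infty|-\frac12|P_\infty|=y_*\psi$. By Lemma~\ref{lem:polygon}, it is a regular hexagon of area $1$ centered
at the origin. Hence, for each $\epsilon>0$, the numbers $e_n$ of the cells that violate the conclusion are bounded
below by a positive constant independent of $N$. There are only $o(N)$ such cells. \hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Note that $1/s=1+\beta$, $\lambda=\Lambda\ell^{1+\beta}$, and $\int\ell\,d\vo=1$. Fix a square $S_0$ that contains the
support of $\lambda$ in its interior, and let $0<\epsilon\le1/4$. Approximating $\ell$ in $L^{1+\beta}$, we find
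finitely many disjoint closed squares $S_j\subset S_0$ ($j\ge1$) of diameter at most $\epsilon$, and numbers
$\ell_j>0$, such that $\tilde\ell=\sum_j\ell_j\mathbf 1_{S_j}$ and $\tilde\lambda=\Lambda\tilde\ell^{1+\beta}$ satisfy
\[
  \int\tilde\ell\,d\vo=1,\qquad \|\tilde\ell-\ell\|_{L^1}\le\epsilon,\qquad
  \|\tilde\lambda-\lambda\|_{L^1}\le\epsilon .
\]
Put $\lambda_j=\Lambda\ell_j^{1+\beta}$ and $\xi_j=\ell_j|S_j|$, so that $\sum_j\xi_j=1$.

\emph{Upper bound.} Fix $0<\zeta<1/2$. Place at most $\zeta N$ UAVs at height $N^{-1/2}$ on a square grid over $S_0$.
For large $N$, this ensures $N^\beta\min_nD\le c_\zeta$ on $S_0$, with $c_\zeta$ independent of $N$ and $\epsilon$.
Next, cover $S_j$ by a tiling with regular hexagons of area $v_j=((1-2\zeta)N\ell_j)^{-1}$, and place a UAV at height
$g\sqrt{v_j}$ above each center. This takes $(1-2\zeta)N\xi_j+O(\sqrt N)$ UAVs, so the total is at most $N$ for large
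$N$. Each hexagon contributes at most $\lambda_jCv_j^{1+\beta}$ to the distortion for $\tilde\lambda$. Thus
\[
  \limsup_{N\to\infty}N^\beta\AvD_N^*\le C\Lambda(1-2\zeta)^{-\beta}+c_\zeta\epsilon .
\]
Letting $\epsilon\to0$ and then $\zeta\to0$ gives the upper bound in \eqref{eq:zador}.

\emph{Lower bound.} From now on, the constants in $O(\cdot)$ do not depend on $\epsilon$, $N$, or the quantizer.
Choose disjoint open neighborhoods $S_j'$ of the squares $S_j$, of diameter at most $2\epsilon$. For a given
quantizer, let $\Nset_j=\{n:\vq_n\in S'_j\}$, and let $\nu_j$ be the number of its elements divided by $N$. Then
$\sum_j\nu_j\le1$.

Take any $\chi_j\in[1/2,3/2]$. We apply Lemma~\ref{lem:main} to the square $S_j$ and the UAVs in $\Nset_j$, with
$v=v_j=\chi_j^s/(N\ell_j)$. The truncation level is $T_j=T_1v_j^\beta$, where $T_1$ is the level for $v=1$. Since
$T_j\to0$ and $D\ge\Norm{\vo-\vq}^\alpha$, the UAVs outside $\Nset_j$ have distortion above $T_j$ on $S_j$ for all
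large $N$. They therefore do not affect $F_j=\min\{T_j,\min_{n\in[N]}D\}$ on $S_j$. We have
$N^\beta\lambda_jv_j^{1+\beta}=\Lambda\chi_j/N$, so Lemmas~\ref{lem:main} and \ref{lem:hex}(iii) give
\begin{equation}\label{eq:local}
  \frac{N^\beta\lambda_j}{C\Lambda}\int_{S_j}F_j\,d\vo
  \ge(1+\beta)\xi_j\chi_j^{1-s}-\beta\chi_j\nu_j+\frac{\beta\chi_j}{60N}\sum_{n\in\Nset_j}\min\{\tau_n^2,1\},
\end{equation}
where $\tau_n=\frac\kappa\alpha\big((h_n/(g\sqrt{v_j}))^{\alpha/\gamma}-1\big)$.

On $S_j$ we have
\[
  \lambda\min_nD\ge\lambda_jF_j-(\lambda_j-\lambda)_+T_j,\qquad
  (\lambda_j-\lambda)_+\le\Lambda(1+\beta)\ell_j^\beta\,|\ell_j-\ell| .
\]
Since $N^\beta T_j\ell_j^\beta=T_1\chi_j^{s\beta}\le\frac32T_1$, the sum over $j$ of the right sides of
\eqref{eq:local} is at most $N^\beta\AvD(\vQ,\vh)/(C\Lambda)+O(\epsilon)$. Taking all $\chi_j=1$, we obtain for large
$N$
\begin{equation}\label{eq:chi1}
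  \frac{N^\beta\AvD(\vQ,\vh)}{C\Lambda}\ge1+\frac\beta{60N}\sum_j\sum_{n\in\Nset_j}\min\{\tau_n^2,1\}-O(\epsilon).
\end{equation}
This completes the proof of \eqref{eq:zador}.

\emph{Limiting distribution.} Now choose $\chi_j=1+\sqrt\epsilon\,\operatorname{sgn}(\xi_j-\nu_j)$. Since
$(1+\beta)(1-s)=\beta$, Taylor's formula gives $(1+\beta)\chi_j^{1-s}\ge1+\beta\chi_j-O(\epsilon)$. Summing
\eqref{eq:local} and dropping its last term yields, for large $N$,
\begin{equation}\label{eq:chi2}
  \frac{N^\beta\AvD(\vQ,\vh)}{C\Lambda}\ge1+\beta\sqrt\epsilon\sum_j|\xi_j-\nu_j|-O(\epsilon).
\end{equation}
Suppose that the left side tends to $1$. For large $N$, inequalities \eqref{eq:chi2} and \eqref{eq:chi1}, the latter
combined with the Cauchy--Schwarz inequality, give
\begin{equation}\label{eq:close}
  \sum_j|\xi_j-\nu_j|=O(\sqrt\epsilon),\qquad
  \frac1N\sum_j\sum_{n\in\Nset_j}\min\bigg\{\Big|\ln\frac{h_n\sqrt{N\ell_j}}{g}\Big|,1\bigg\}=O(\sqrt\epsilon).
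\end{equation}
In particular, the fraction of UAVs outside all the sets $\Nset_j$ is $O(\sqrt\epsilon)$.

Let $\Theta$ be a bounded Lipschitz function on $\R^2\times\R$. Put $\Gamma(\vo,a)=a\,\Theta(\vo,\ln(g/\sqrt a))$ for
$a>0$, and $\Gamma(\vo,0)=0$. By \eqref{eq:close} and the bound on the diameters of the $S'_j$,
\[
  \frac1N\sum_{n=1}^N\Theta\big(\vq_n,\ln(\sqrt Nh_n)\big)
  =\int\Gamma\big(\vo,\tilde\ell(\vo)\big)\,d\vo+O(\sqrt\epsilon),
\]
where the constant also depends on $\Theta$. The function $\Gamma$ is Lipschitz in $a\ge0$, uniformly in $\vo$.
Replacing $\tilde\ell$ by $\ell$ therefore changes the integral by $O(\epsilon)$. Letting $N\to\infty$ and then
$\epsilon\to0$ proves weak convergence for the positions and the logarithms of the scaled heights. Exponentiating the
last coordinate gives the theorem. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{GWJ19} J.~Guo, P.~Walk, and H.~Jafarkhani, ``Quantizers with parameterized distortion measures,'' in
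\emph{Proc. Data Compression Conf.}, 2019. arXiv:1811.02554.

\bibitem{GWJ20} J.~Guo, P.~Walk, and H.~Jafarkhani, ``Optimal deployments of UAVs with directional antennas for a
power-efficient coverage,'' \emph{IEEE Trans. Commun.}, vol.~68, 2020. arXiv:1911.07463.

\bibitem{KSS18} E.~Koyuncu, M.~Shabanighazikelayeh, and H.~Seferoglu, ``Deployment and trajectory optimization of
UAVs: A quantization theory approach,'' \emph{IEEE Trans. Wireless Commun.}, vol.~17, 2018. arXiv:1708.08832.

\bibitem{FT72} L.~Fejes T\'oth, \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}, 2nd~ed. Springer, 1972.

\bibitem{Gru99} P.~M. Gruber, ``A short analytic proof of Fejes T\'oth's theorem on sums of moments,''
\emph{Aequationes Math.}, vol.~58, pp.~291--295, 1999.

\bibitem{BPT14} D.~P. Bourne, M.~A. Peletier, and F.~Theil, ``Optimality of the triangular lattice for a particle
system with Wasserstein interaction,'' \emph{Commun. Math. Phys.}, vol.~329, pp.~117--140, 2014.

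\bibitem{BC21} D.~P. Bourne and R.~Cristoferi, ``Asymptotic optimality of the triangular lattice for a class of
optimal location problems,'' \emph{Commun. Math. Phys.}, vol.~387, 2021. arXiv:2012.12129.

\bibitem{BWY07} J.-D. Boissonnat, C.~Wormser, and M.~Yvinec, ``Curved Voronoi diagrams,'' in \emph{Effective
Computational Geometry for Curves and Surfaces}. Springer, 2007.

\bibitem{Aur87} F.~Aurenhammer, ``Power diagrams: Properties, algorithms and applications,'' \emph{SIAM J. Comput.},
vol.~16, pp.~78--96, 1987.

\bibitem{FTM58} L.~Fejes T\'oth and J.~Moln\'ar, ``Unterdeckung und \"Uberdeckung der Ebene durch Kreise,''
\emph{Math. Nachr.}, vol.~18, pp.~235--243, 1958.

\bibitem{Bli69} G.~Blind, ``\"Uber Unterdeckungen der Ebene durch Kreise,'' \emph{J. Reine Angew. Math.}, vol.~236,
pp.~145--173, 1969.

\bibitem{Zad82} P.~L. Zador, ``Asymptotic quantization error of continuous signals and the quantization dimension,''
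\emph{IEEE Trans. Inf. Theory}, vol.~28, pp.~139--149, 1982.

\bibitem{GL00} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes
in Mathematics, vol.~1730. Springer, 2000.

\end{thebibliography}
\end{document}
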